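# ASYMPTOTIC VARIANCE OF INTEGRATED KERNEL REGRESSION ESTIMATES AND FLATNESS OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating a kernel regression estimate with respect to the design distribution gives an estimate of the mean response. For regular kernels, bandwidths with $h_n\to0$, $nh_n^d\to\infty$, and a square integrable response with nonzero noise, this statistic is asymptotically normal about its expectation, whatever the design. Its variance is found to first order and can exceed the information bound. For the naive, Epanechnikov, quartic and Gaussian kernels, among others, bandwidths $n^{-\gamma}$ with $0<\gamma d<1$ and almost everywhere positive conditional variance, the variance attains the bound in logarithmic mean if and only if the design resembles Lebesgue measure on a linear subspace at almost all scales. For the Gaussian kernel the unaveraged limit is characterized as well. The bias is not considered.

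*Key words and phrases:* Kernel regression estimate, distribution-free central limit theorem, information bound, Efron-Stein inequality, covering, logarithmic summability, tangent measure.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$. We write $\mu$ for the distribution of $X$ (the design), $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. For a kernel $K\ge0$, $K_h:=K(\cdot/h)$, bandwidths $h_n>0$ and fixed $\delta>0$,

$$m_n(x):=\frac{\sum_{i=1}^nY_iK_{h_n}(x-X_i)}{\max\{\delta,\sum_{i=1}^nK_{h_n}(x-X_i)\}}\tag{1.1}$$

is the Nadaraya-Watson estimate in the form of Spiegelman and Sacks (1980). Walk (2005) proved its strong universal consistency for smooth kernels and regularly decreasing bandwidths; see Hansmann *et al.* (2019) for extensions. At the center of his proof is a strong law: the $\mu$-integral of a leave-one-out version of $m_n$ tends to $EY$ almost surely (a.s.). For a one-point design this is Kolmogorov's law of large numbers. On the way he obtains a distribution-free variance bound of order $1/n$.

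We ask which central limit theorem belongs to this strong law, and for which designs its variance is as small as possible. For a bounded measurable $\varphi$, the main case being $\varphi=1$, set

$$T_n:=\int\varphi\,m_n\,d\mu,\qquad v:=\int\varphi^2\sigma^2\,d\mu .\tag{1.2}$$

When $\mu$ is known, $\int\varphi m\,d\mu$ has the canonical gradient $\varphi(X)(Y-m(X))$, so $v$ is the information bound for its estimation.

Related kernel statistics are known to attain their information bounds under density and smoothness assumptions, which also serve to control the bias (Cheng (1994), Heckman *et al.* (1998), Delyon and Portier (2016)). Closest to our subject are two papers. Lin and Han (2022) base efficiency of imputation estimates on convergence of the column sums of the weight matrix. They verify this convergence for kernel weights when the design density is bounded and bounded away from zero. Devroye *et al.* (2018) prove asymptotic normality about the expectation for a nearest neighbor statistic when $X$ has a density. Without densities, Zinde-Walsh (2013) obtains Gaussian limits for kernel estimates regarded as generalized functions. We know of no description of the designs for which the bound is attained.

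We show that the answer is geometric. For regular kernels and $h_n\to0$, $nh_n^d\to\infty$, Theorem 2.1 gives, for every design,

$$n\operatorname{Var}T_n=v+\int\varphi^2\sigma^2(g_{h_n}-1)^2d\mu+o(1),$$

and asymptotic normality of $T_n-ET_n$ if $v>0$. Here $g_h$ is the function bounded in the covering lemma of Devroye and Krzyżak (1989). (For the naive kernel it is the conjugate function of Aldaz (2019); Györfi *et al.* (2026) study a nearest neighbor analogue.)

Now let $h_n=n^{-\gamma}$, $0<\gamma d<1$, and $\varphi\sigma\ne0$ $\mu$-almost everywhere (a.e.). For a class of radial kernels containing the usual ones, Theorem 2.2 states that

$$\sum_{n\le N}\operatorname{Var}T_n\sim v\log N$$

holds exactly when $\mu$ is flat at almost all scales. This condition involves neither the kernel nor $\gamma$. For the Gaussian kernel, Theorem 2.3 characterizes $n\operatorname{Var}T_n\to v$ itself. For this kernel, constant noise variance and products of Cantor measures, the loss grows at least exponentially with $d$. All results concern fluctuations about $ET_n$. The lower bounds carry over to the mean squared error, but nothing is claimed about the bias.

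The proof of Theorem 2.1 follows Walk (2005) in combining the Efron-Stein inequality with covering. Theorem 2.2 needs two further steps. First, $g_h$ can be close to 1 only if the smoothed design is nearly constant locally on the support. This is a quantitative relative of the principle that stationarity and subexponential growth force reversibility (Benjamini and Curien (2012)). Second, local constancy at almost all scales forces flatness. Here we use scale invariant distributions of blow-ups and their Palm property, as developed by Mörters and Preiss (1998) and Hochman (2010). The idea of exploiting a convolution that is constant on the support goes back to Preiss (1987) and Kirchheim and Preiss (2002).

The statements are collected in Section 2 and proved in Section 3.

## 2. Results

$S_{x,r}$ is the closed Euclidean ball with center $x$ and radius $r$, and $I$ denotes an indicator function.

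DEFINITION 2.1. A measurable kernel $K$ is *regular* (Devroye and Krzyżak (1989)) if $bI_{S_{0,r}}\le K\le1$ for some $b,r>0$ and $x\mapsto\sup_{S_{x,r}}K$ is Lebesgue integrable. We call $K$ *standard* if it is twice continuously differentiable near the origin and $K(x)=H(\|x\|)$, where $H\ge0$ is nonincreasing, $0<H(0)\le1$ and $H(s)=O(s^{-d-1})$ as $s\to\infty$.

Standard kernels are regular. Examples are the naive kernel $I_{S_{0,1}}$, the Epanechnikov and quartic kernels, and the Gaussian kernel $e^{-\|x\|^2}$. For $x$ in the support $\operatorname{supp}\mu$ put

$$D_h(x):=\int K_h(x-z)\mu(dz),\qquad p_h(x,z):=\frac{K_h(x-z)}{D_h(x)},\qquad g_h(z):=\int p_h(x,z)\mu(dx).$$

THEOREM 2.1. *Let $K$ be regular, $h_n\to0$, $nh_n^d\to\infty$ and $EY^2<\infty$. Then*

$$nE\Big|T_n-ET_n-\frac1n\sum_{i=1}^n\varphi(X_i)g_{h_n}(X_i)(Y_i-m(X_i))\Big|^2\to0,\tag{2.1}$$

$$n\operatorname{Var}T_n=v+\int\varphi^2\sigma^2(g_{h_n}-1)^2d\mu+o(1).\tag{2.2}$$

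*If $v>0$, then $(T_n-ET_n)/\sqrt{\operatorname{Var}T_n}$ is asymptotically standard normal.*

To describe the local shape of $\mu$, set $w(y):=(1+\|y\|)^{-d-1}$. Let $\mathcal M$ be the set of Borel measures $\nu$ on $\mathbb R^d$ with $\int w\,d\nu=1$. The Prokhorov distance "dist" between the probability measures $w\nu$ makes $\mathcal M$ a Polish space. For a nonzero measure $\nu$ with $\int w\,d\nu<\infty$, the *blow-up* $\nu^{x,h}$ is the multiple of $A\mapsto\nu(x+hA)$ that lies in $\mathcal M$.

For a linear subspace $V$, let $\lambda_V$ be Lebesgue measure on $V$, with $\lambda_{\{0\}}$ the unit mass at $0$. The multiples of the measures $\lambda_V$, $0\le\dim V\le d$, that lie in $\mathcal M$ form the compact set $\mathcal F$ of *flat* measures. The larger set $\mathcal U$ of *uniformly distributed* measures consists of those $\nu\in\mathcal M$ with $\nu(S_{z,t})=\nu(S_{0,t})$ for all $z\in\operatorname{supp}\nu$ and $t>0$.

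DEFINITION 2.2. $\mu$ is *flat at almost all scales* if

$$a(\tau):=\frac1\tau\int_0^\tau E\operatorname{dist}(\mu^{X,e^{-t}},\mathcal F)\,dt\to0\qquad(\tau\to\infty).$$

It is *asymptotically uniform* if $E\operatorname{dist}(\mu^{X,h},\mathcal U)\to0$ as $h\to0$.

The approximating subspace, and its dimension, may vary with the point and the scale. The following theorem is the main result.

THEOREM 2.2. *Let $K$ be standard, $h_n=n^{-\gamma}$ with $0<\gamma d<1$, $EY^2<\infty$ and $\varphi\sigma\neq0$ $\mu$-a.e. Then*

$$\frac1{\log N}\sum_{n=1}^N\operatorname{Var}T_n\to v\tag{2.3}$$

*if and only if $\mu$ is flat at almost all scales. Moreover, the limit inferior of the left-hand side exceeds $v$ if and only if $\liminf_{\tau\to\infty}a(\tau)>0$.*

THEOREM 2.3. *Under the assumptions of Theorem 2.2, let $K$ be the Gaussian kernel. Then $n\operatorname{Var}T_n\to v$ if and only if $\mu$ is asymptotically uniform.*

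COROLLARY 2.1. *Let $K$ be standard, $h_n\to0$, $nh_n^d\to\infty$ and $EY^2<\infty$.*

a) *Let $\mu$ be concentrated on countably many disjoint Borel sets $A_i$. Assume that $A_i$ lies in a $C^1$ submanifold of dimension $k_i\in\{0,\dots,d\}$ and that, on $A_i$, $\mu$ is absolutely continuous with respect to $k_i$-dimensional Hausdorff measure. Then $n\operatorname{Var}T_n\to v$.*

b) *Under the assumptions of Theorem 2.2, suppose that for some non-integer $\alpha>0$*

$$0<\liminf_{h\to0}h^{-\alpha}\mu(S_{x,h})\le\limsup_{h\to0}h^{-\alpha}\mu(S_{x,h})<\infty$$

*on a set of positive $\mu$-measure. Then the limit inferior of the left-hand side of* (2.3) *exceeds $v$.*

c) *Let $\mu_1$ be a distribution on $\mathbb R$ with $L^{-1}t^\alpha\le\mu_1(S_{z,t})\le Lt^\alpha$ for $z\in\operatorname{supp}\mu_1$, $0<t\le1$, where $0<\alpha<1$ (e.g., the Cantor distribution). There is an $\eta>0$, depending only on $\mu_1$, such that for every $d$, the design $\mu=\mu_1^{\otimes d}$, the Gaussian kernel, $\varphi=1$ and constant $\sigma^2$,*

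$$\liminf n\operatorname{Var}T_n\ge(1+\eta)^dv.$$

In c), if $m$ is also constant, the sample mean has variance $v/n$ and so does better than $T_n$ without using $\mu$.

The averaging in Theorem 2.2 cannot be omitted. Take $X=\sum_j\epsilon_j2^{-j^2}$ with independent Bernoulli($p$) digits, $0<p<1$. At scales comparable to some $2^{-j^2}$, the blow-ups approach two atoms with masses in the ratio $p:(1-p)$. At the other scales they approach a single atom. The former scales have logarithmic density zero, so $\mu$ is flat at almost all scales for every $p$. It is asymptotically uniform only for $p=1/2$.

## 3. Proofs

Lemmas 3.1 and 3.2 are known. Lemmas 3.3 and 3.4 lead to Theorem 2.1, and Lemmas 3.5–3.9 to the remaining results. Unless stated otherwise, $C$ denotes constants depending only on $d$, $K$, $\delta$ and $\sup|\varphi|$.

Let $(X,Z_h)$ have the joint distribution $p_h(x,z)\mu(dx)\mu(dz)$. Thus $X$ has distribution $\mu$, and $Z_h$ has distribution $g_h\mu$.

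LEMMA 3.1. (Efron and Stein (1981), Steele (1986)) *Let $R$ be a square integrable symmetric function of $n$ i.i.d. random vectors, and $R'$ a square integrable function of the first $n-1$ of them. Then $\operatorname{Var}R\le nE(R-R')^2$.*

Indeed, the usual form of the inequality bounds $\operatorname{Var}R$ by $n$ times the expected conditional variance of $R$ given the first $n-1$ vectors.

For regular $K$, partition $\mathbb R^d$ into congruent cubes $C_i$ of diameter $r$. For measurable $G\ge0$ put $\|G\|_*:=b^{-1}\sum_i\sup_{C_i}G$ and $G_h:=G(\cdot/h)$. Since $C_i\subset S_{x,r}$ for $x\in C_i$, we have $\rho:=\|K\|_*<\infty$.

LEMMA 3.2. (Devroye and Krzyżak (1989)) *For regular $K$, all $z$ and all $h>0$,*

$$\int\frac{G_h(x-z)}{D_h(x)}\mu(dx)\le\|G\|_*.$$

*In particular $g_h\le\rho$, and $EG((X-Z_h)/h)\le\|GK\|_*$.*

PROOF. For $x\in z+hC_i$ one has $D_h(x)\ge b\mu(z+hC_i)$. Integrate over this cube and sum over $i$. The last assertion follows by applying the first to $GK$ and integrating over $z$. □

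We shall also apply this lemma with the regular kernel $w$ in place of $K$.

LEMMA 3.3. *Let $K$ be regular.*

a) *For $f\in L_1(\mu)$, $E|f(Z_h)-f(X)|\to0$ as $h\to0$. Hence $\int f(g_h-1)d\mu\to0$.*

b) *If $h_n\to0$ and $nh_n^d\to\infty$, then $nD_{h_n}(X)\to\infty$ in probability.*

c) *Let $M_l(x):=\max\{\delta,\sum_{j\le l}K_h(x-X_j)\}$. Then $E(nD_h(x)/M_l(x))^q\le C$ for $l\ge n/3$ and $1\le q\le4$.*

PROOF. a) By Lemma 3.2, $P(\|X-Z_h\|>Rh)\le\|KI_{[\|\cdot\|>R]}\|_*$, which tends to $0$ as $R\to\infty$. This gives the assertion for continuous $f_0$ with compact support. Replacing $f$ by $f_0$ changes the expectation by at most $(1+\rho)\int|f-f_0|d\mu$.

b) For fixed $L$, Lemma 3.2 with $z=0$ and $G=I_{S_{0,L/h}}$ yields $\int_{S_{0,L}}D_h^{-1}d\mu=O(h^{-d})$. Now use Markov's inequality and let $L\to\infty$.

c) The summands lie in $[0,1]$ and have mean $D=D_h(x)$. By Chernoff's inequality their sum is below $lD/2$ with probability at most $e^{-lD/8}$. So the expectation is at most $6^q+(nD/\delta)^qe^{-nD/24}\le C$. □

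Put $\varepsilon_i:=Y_i-m(X_i)$ and

$$R_n:=T_n-\frac1n\sum_{i=1}^n\varphi(X_i)g_{h_n}(X_i)\varepsilon_i.$$

LEMMA 3.4. *Under the assumptions of Theorem 2.1, $n\operatorname{Var}R_n\le CEY^2$ for $n\ge3$, and $n\operatorname{Var}R_n\to0$.*

PROOF. Write $h=h_n$. Let $\tilde m$ be the estimate (1.1) formed from the first $n-1$ observations, still with bandwidth $h$. Set

$$R':=\int\varphi\tilde m\,d\mu-\frac1n\sum_{i<n}\varphi(X_i)g_h(X_i)\varepsilon_i .$$

We have $M_n(x)-M_{n-1}(x)=\theta K_h(x-X_n)$ with $\theta\in[0,1]$, where $\theta=1$ if $M_{n-1}(x)>\delta$. With $\xi:=nD_h(x)/M_n(x)$ this gives

$$n(m_n(x)-\tilde m(x))=p_h(x,X_n)\,\xi\,(Y_n-\theta\tilde m(x)).$$

Consequently

$$n(R_n-R')=\int p_h(x,X_n)\,\Gamma\,\mu(dx),\qquad\Gamma:=\varphi(x)\xi(Y_n-\theta\tilde m(x))-\varphi(X_n)\varepsilon_n.$$

Let $P^*$ be the probability measure $p_h(x,X_n(\omega))\mu(dx)P(d\omega)$, with expectation $E^*$. Under $P^*$ the pair $(x,X_n)$ is distributed as $(X,Z_h)$. The first $n-1$ observations keep their distribution and are independent of $(x,X_n,Y_n)$. Lemma 3.1, the Cauchy-Schwarz inequality and $g_h\le\rho$ yield

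$$n\operatorname{Var}R_n\le\rho E^*\Gamma^2.\tag{3.1}$$

Notice that $\xi\le nD_h(x)/M_{n-1}(x)$. By Lemma 3.3 c), $E^*(\xi Y_n)^2\le CE^*Y_n^2\le C\rho EY^2$. Also $E^*\varepsilon_n^2\le\rho EY^2$. By Jensen's inequality,

$$\tilde m(x)^2\le\sum_{j<n}\frac{Y_j^2K_h(x-X_j)}{M_{n-1}(x)}.$$

Therefore, by symmetry and $M_{n-1}\ge M_{n-2}$,

$$E^*(\xi\tilde m(x))^2\le\int E\big[Y^2p_h(x,X)\big]\,E\Big(\frac{nD_h(x)}{M_{n-2}(x)}\Big)^3\mu(dx)\le C\rho EY^2.$$

This proves the first assertion.

As $R_n$ is linear in the response, the first assertion reduces the second to bounded $Y$. Then $|\Gamma|$ is at most a constant times $\xi+1$, and $E^*\xi^4\le C$. By (3.1) it suffices to show $\Gamma\to0$ in $P^*$-probability.

Given $x$, the two sums

$$\sum_{j<n}\frac{K_h(x-X_j)}{nD_h(x)},\qquad\sum_{j<n}\frac{Y_jK_h(x-X_j)}{nD_h(x)}$$

have variances $O(1/(nD_h(x)))$. Their means are $(n-1)/n$ times $1$ and $\int p_h(x,z)m(z)\mu(dz)$, respectively. Lemma 3.3 a), b) and Chebyshev's inequality now give, in $P^*$-probability,

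$$\xi\to1,\quad\theta\to1,\quad\tilde m(x)-m(x)\to0,\quad m(x)-m(X_n)\to0,\quad\varphi(x)-\varphi(X_n)\to0.$$

Hence $\Gamma\to0$. □

From now on $K$ is standard, so that $K\le Cw$. Set

$$\Delta(h):=\int(g_h-1)^2d\mu,\qquad W_h:=\log\frac{D_h(Z_h)}{D_h(X)},\qquad\beta(h):=E\min\{1,|W_h|\}.$$

LEMMA 3.5. $\Delta(h)\le2\rho\beta(h)$ *and* $\beta(h)\le C\Delta(h)^{1/8}$.

PROOF. By symmetry of $K$ we have $Ee^{-W_h}=1$ and

$$g_h(z)-1=\int K_h(x-z)\Big(\frac1{D_h(x)}-\frac1{D_h(z)}\Big)\mu(dx).$$

Thus $\int|g_h-1|d\mu\le E|1-e^{-W_h}|=2E(1-e^{-W_h})^+\le2\beta(h)$. Since $|g_h-1|\le\rho$, the first inequality follows.

For the second we compare $D_h$ with a function that varies slowly on the scale $h$. For $R\ge1$ let

$$\tilde D(x):=\int w\Big(\frac{x-y}{Rh}\Big)\mu(dy),\qquad U:=\log\frac{D_h}{\tilde D}.$$

Then $e^U\le C$, and Lemma 3.2 gives $Ee^{-U(X)}\le\|w(\cdot/R)\|_*\le CR^d$. From $u^2\le Ce^{|u|/d}$ and Jensen's inequality we get $EU(X)^2\le CR$. Hence

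$$|EU(Z_h)-EU(X)|=\Big|\int(g_h-1)U\,d\mu\Big|\le C\sqrt{R\Delta(h)}.$$

Further, $w(y)/w(y')\le(1+\|y-y'\|)^{d+1}$ and $\log(1+t)\le\sqrt t$. By Lemma 3.2,

$$E|\log\tilde D(Z_h)-\log\tilde D(X)|\le(d+1)E\Big(\frac{\|X-Z_h\|}{Rh}\Big)^{1/2}\le CR^{-1/2}.$$

So $W_h$ is integrable and $EW_h\le C(\sqrt{R\Delta(h)}+R^{-1/2})$. Finally $\min\{1,|t|\}^2\le2e(t+e^{-t}-1)$ for real $t$, and therefore

$$\beta(h)^2\le2eE(W_h+e^{-W_h}-1)=2eEW_h .$$

If $0<\Delta(h)\le1$, choose $R=\Delta(h)^{-1/2}$. If $\Delta(h)=0$, let $R\to\infty$. The case $\Delta(h)>1$ is trivial. □

We turn to the blow-ups and use the following form of the continuous mapping theorem (Billingsley (1968), Theorem 5.5).

(M) *Let $P_j\to P$ weakly and let $f_j,f$ be uniformly bounded and measurable. If, for $P$-a.e. $y$, $y_j\to y$ implies $f_j(y_j)\to f(y)$, then $\int f_jdP_j\to\int fdP$.*

The ratio $w((y-x)/h)/w(y)$ is continuous, and bounded in $y$ locally uniformly in $(x,h)$. By (M), the map $(\nu,x,h)\mapsto\nu^{x,h}$ is therefore continuous. Also $(\nu^{x,h})^{z,s}=\nu^{x+hz,hs}$. Let $P_h$ be the law of $\mu^{X,h}$ on $\mathcal M$, and

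$$Q_\tau:=\frac1\tau\int_0^\tau P_{e^{-t}}\,dt .$$

A *limit law* is a weak limit of $Q_{\tau_j}$ with $\tau_j\to\infty$.

LEMMA 3.6. a) *The family $(P_h)_{h>0}$ is tight. For bounded continuous $F$ on $\mathcal M$, the function $u_F(t):=\int F\,dP_{e^{-t}}$ is uniformly continuous.*

b) *Every limit law $Q$ is invariant under $\nu\mapsto\nu^{0,s}$ for all $s>0$.*

c) *If $Q$ is a limit law and $\mathcal G$ is a Borel set with $Q(\mathcal G)=1$, then $Q$-a.e. $\nu$ satisfies $\nu^{z,1}\in\mathcal G$ for $\nu$-a.e. $z$.*

PROOF. a) Lemma 3.2 for the kernel $w$ gives

$$E\int_{\|y\|>R}w\,d\mu^{X,h}\le C/R,\qquad R\ge1,\ h>0.\tag{3.2}$$

Tightness follows from Markov's inequality and Prokhorov's theorem. For compact $\mathcal C\subset\mathcal M$, the map $(\nu,s)\mapsto F(\nu^{0,s})$ is uniformly continuous on $\mathcal C\times[1/2,2]$. Together with tightness this proves the second assertion.

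b) Replacing $F(\nu)$ by $F(\nu^{0,s})$ shifts the bounded function $u_F$ by $\log s$. This changes its mean over $[0,\tau]$ by $O(1/\tau)$.

c) For bounded continuous $F\ge0$, the function $F^*(\nu):=\int F(\nu^{z,1})w(z)\nu(dz)$ is bounded and, by (M), continuous. By Lemma 3.2 for the kernel $w$,

$$\int F^*dP_h=\iint F(\mu^{y,h})\frac{w_h(x-y)}{\int w_h(x-u)\mu(du)}\mu(dy)\mu(dx)\le C\int F\,dP_h .$$

Hence $\int F^*dQ\le C\int F\,dQ$. This inequality between two finite Borel measures extends from continuous $F\ge0$ to indicators of Borel sets. Apply it to the complement of $\mathcal G$. □

For $\nu\in\mathcal M$ write $D^\nu_h(z):=\int K_h(z-y)\nu(dy)$ and $D^\nu:=D^\nu_1$. Define

$$B(\nu):=\frac1{D^\nu(0)}\int K(z)\min\Big\{1,\Big|\log\frac{D^\nu(z)}{D^\nu(0)}\Big|\Big\}\nu(dz),$$

with $B(\nu):=1$ if $D^\nu(0)=0$. Then $0\le B\le1$ and

$$\beta(h)=\int B\,dP_h.\tag{3.3}$$

LEMMA 3.7. *$B$ vanishes and is continuous at every flat measure. If $0\in\operatorname{supp}\nu$, then $B$ is continuous at $\nu^{0,s}$ for all but countably many $s$. For the Gaussian kernel, $B$ is continuous on $\mathcal M$.*

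PROOF. Let $J\subset(0,\infty)$ be the countable set of discontinuities of $H$. Assume $D^\nu(0)>0$ and

$$\nu\{y:\|y-z\|\in J\}=0\quad\text{for }z=0\text{ and for }\nu\text{-a.e. }z.\tag{3.4}$$

Let $\nu_j\to\nu$. Since $K\le Cw$, (M) shows that $D^{\nu_j}(z_j)\to D^\nu(z)$ whenever $z_j\to z$ and $z$ is one of the points in (3.4). A second application of (M) gives $B(\nu_j)\to B(\nu)$.

For the Gaussian kernel the assumptions always hold. They also hold for flat $\nu$, and then $D^\nu$ is constant on the support. Finally, the laws of $\|y\|$ under $w\nu$ and of $\|y-z\|$ under $w\nu\otimes w\nu$ have countably many atoms. The measure $\nu^{0,s}$ satisfies (3.4) unless $sJ$ contains one of them, which excludes only countably many $s$. □

Since $K$ may be discontinuous, we average it over scales. Fix a smooth probability density $\psi$ with compact support in $(1,2)$ and put

$$\bar K(y)=\bar H(\|y\|):=\int K(y/s)\psi(s)ds .$$

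For $t>0$ one has $\bar H(t)=\int H(u)\psi(t/u)\,tu^{-2}du$. So $\bar H$ is smooth on $(0,\infty)$, and $|\bar H^{(j)}(t)|\le Ct^{-j}H(t/2)$ for $j\le2$. Near the origin $\bar K$ is $C^2$ because $K$ is. Thus $\bar K\in C^2(\mathbb R^d)$, and its derivatives up to order two are bounded by $Cw$. For $\nu\in\mathcal M$ it follows that

$$\Phi_h(z):=\int\bar K_h(z-y)\nu(dy)=\int D^\nu_{hs}(z)\psi(s)ds$$

is a $C^2$ function of $z$. Call $z\in\operatorname{supp}\nu$ *good* for $\nu$ if

(i) $\nu^{z,t_j}\to\nu^{z,1}$ for some sequence $t_j\to0$, and

(ii) for every $h>0$, the restriction of $\Phi_h$ to $\operatorname{supp}\nu$ is constant near $z$.

The next lemma is the geometric core of the argument.

LEMMA 3.8. *If $\nu\in\mathcal M$, $0\in\operatorname{supp}\nu$ and $\nu$-a.e. point is good, then $\nu$ is flat.*

PROOF. We use the following consequence of (i): if $z$ is good and suitable multiples of $\nu(z+t\,\cdot)$ converge vaguely to a measure $\lambda\ne0$ as $t\to0$, then $\nu^{z,1}$ is a multiple of $\lambda$.

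An atom $z$ of $\nu$ is good, and $\nu(z+t\,\cdot)$ converges vaguely to a point mass at $0$. In this case $\operatorname{supp}\nu=\{z\}$, so $z=0$ and $\nu$ is flat. From now on let $\nu$ have no atoms. Let $V$ be the linear span of $\operatorname{supp}\nu$ and $k:=\dim V\ge1$.

In the first step we show that, for good $z$ and $f\in C^1(\mathbb R^d)$,

$$f\text{ constant on }\operatorname{supp}\nu\text{ near }z\quad\Longrightarrow\quad\nabla f(z)\perp V.\tag{3.5}$$

Let $y\in\operatorname{supp}\nu$, so that $y-z\in\operatorname{supp}\nu^{z,1}$. By (i) there are $y_j\in\operatorname{supp}\nu$ with $(y_j-z)/t_j\to y-z$. For large $j$ we have $f(y_j)=f(z)$, and division by $t_j$ gives $\nabla f(z)\cdot(y-z)=0$. As $0\in\operatorname{supp}\nu$, the vectors $y-z$ span $V$.

In the second step we apply (3.5) twice. Fix $h>0$ and $e\in V$. By (ii) and (3.5), $\partial_e\Phi_h$ vanishes at all good points. These are dense in $\operatorname{supp}\nu$, so $\partial_e\Phi_h$ vanishes on $\operatorname{supp}\nu$. Now (3.5) with $f=\partial_e\Phi_h$ gives $\partial_e^2\Phi_h(z)=0$ for good $z$. Summing over an orthonormal basis of $V$, we obtain for the Laplacian $\nabla_V^2$ of $V$

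$$\nabla_V^2\Phi_h(z)=0\qquad\text{for all good }z\text{ and all }h>0.\tag{3.6}$$

In the third step we read (3.6) as a differential equation in $h$. For $t>0$ let $\ell(t):=-\bar H'(t)/t$. This function is nonnegative, continuous and not identically zero. Both $\ell(t)$ and $t\ell'(t)=-\bar H''(t)-\ell(t)$ are bounded in absolute value by $C(1+t)^{-d-1}$. For $y\in V\setminus\{0\}$,

$$\nabla_V^2\bar K(y)=-k\ell(\|y\|)-\|y\|\ell'(\|y\|).$$

Fix a good $z$ and put $\Psi(h):=\int\ell(\|z-y\|/h)\nu(dy)$. Then (3.6) says $-k\Psi(h)+h\Psi'(h)=0$, that is,

$$\Psi(h)=\Psi(1)h^k.$$

Choose $c,t_0>0$ and $q>1$ with $\ell\ge c$ on $[t_0,qt_0]$. Then

$$\nu\{y:t_0h\le\|y-z\|\le qt_0h\}\le\Psi(1)h^k/c\qquad\text{for all }h>0.$$

Summing over a geometric sequence of values of $h$, and using $\nu\{z\}=0$, we get $\nu(S_{z,t})=O(t^k)$ as $t\to0$.

This holds for $\nu$-a.e. $z$. Hence $\nu$ is absolutely continuous with respect to $\lambda_V$ (Mattila (1995), Theorem 2.12). Choose a good $z$ that is a Lebesgue point at which the density is positive. There $t^{-k}\nu(z+t\,\cdot)$ converges vaguely to a positive multiple of $\lambda_V$. So $\nu^{z,1}$ is a multiple of $\lambda_V$, and since $z\in V$, so is $\nu$. □

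LEMMA 3.9. *Let $Q$ be a limit law. Then $B$ is continuous at $Q$-a.e. point, and $\int B\,dQ=0$ if and only if $Q(\mathcal F)=1$.*

PROOF. The map $\nu\mapsto\nu^{0,1/2}$ preserves $Q$. By Poincaré's recurrence theorem for separable metric spaces, $Q$-a.e. $\nu$ is a cluster point of its own orbit. Thus it satisfies (i) at $z=0$. This forces $0\in\operatorname{supp}\nu$, since otherwise the mass of $w\nu^{0,t}$ would escape to infinity as $t\to0$. The continuity assertion now follows from Lemma 3.7, Lemma 3.6 b) and Fubini's theorem. Also, $Q(\mathcal F)=1$ implies $\int B\,dQ=0$ by Lemma 3.7.

Conversely let $\int B\,dQ=0$. By invariance and Fubini's theorem, $Q$-a.e. $\nu$ satisfies $B(\nu^{0,s})=0$ for Lebesgue-a.e. $s>0$. For such $s$ we have $D^\nu_s(z)=D^\nu_s(0)$ for $\nu$-a.e. $z\in S_{0,rs}$, because $K\ge b$ on $S_{0,r}$. Integration over $s$ gives, for every $h>0$,

$$\Phi_h(z)=\Phi_h(0)\qquad\text{for }\nu\text{-a.e. }z\in S_{0,rh}.$$

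By continuity this extends to all $z\in\operatorname{supp}\nu$ with $\|z\|<rh$.

Hence $0$ is good for all $\nu$ in a Borel set of $Q$-measure one. A point $z$ is good for $\nu$ exactly when $0$ is good for $\nu^{z,1}$. Lemma 3.6 c) and Lemma 3.8 therefore give $Q(\mathcal F)=1$. □

PROOF OF THEOREM 2.1. Since $ER_n=ET_n$, (2.1) is Lemma 3.4. Put $f:=\varphi^2\sigma^2\in L_1(\mu)$. By (2.1) and $g_h\le\rho$,

$$n\operatorname{Var}T_n=\int fg_{h_n}^2d\mu+o(1)=v+\int f(g_{h_n}-1)^2d\mu+2\int f(g_{h_n}-1)d\mu+o(1).$$

The last integral tends to $0$ by Lemma 3.3 a), which proves (2.2).

Let $v>0$. The summands in (2.1) are i.i.d. and centered, with variance at least $v+o(1)$, and they are bounded in absolute value by $C|\varepsilon_i|$. So Lindeberg's condition holds, and asymptotic normality follows. □

PROOF OF THEOREM 2.2. Let $f=\varphi^2\sigma^2$ and $e(h):=\int f(g_h-1)^2d\mu$. For every $L>0$,

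$$e(h)\le L\Delta(h)+\rho^2\int_{[f>L]}f\,d\mu,\qquad\Delta(h)\le Le(h)+\rho^2\mu\{f<1/L\}.\tag{3.7}$$

As $L\to\infty$ both remainder terms tend to $0$, the second because $f>0$ $\mu$-a.e.

Let $Q'_N$ be the mean of $P_{h_1},\dots,P_{h_N}$ with weights proportional to $1/n$, and let $N_j\to\infty$. By (2.2), (3.7), Lemma 3.5 with Jensen's inequality, and (3.3), relation (2.3) holds along $(N_j)$ if and only if

$$\int B\,dQ'_{N_j}\to0 .$$

Now $h_n=e^{-\gamma\log n}$, and $u_F$ is bounded and uniformly continuous. Comparison of the sum with the integral gives

$$\int F\,dQ'_N-\int F\,dQ_{\gamma\log N}\to0$$

for all bounded continuous $F$. By tightness, every subsequence of $(N_j)$ has a further subsequence along which $Q_{\gamma\log N}$, and hence also $Q'_N$, converges to a limit law $Q$. Along it, by the first assertion of Lemma 3.9,

$$\int B\,dQ'_N\to\int B\,dQ,\qquad a(\gamma\log N)\to\int\operatorname{dist}(\nu,\mathcal F)\,Q(d\nu).$$

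By the second assertion of that lemma, these two limits are either both zero or both positive. Thus (2.3) holds along $(N_j)$ if and only if $a(\gamma\log N_j)\to0$.

The oscillation of $a$ on $[\gamma\log N,\gamma\log(N+1)]$ tends to $0$. By (2.2), the limit inferior of the left-hand side of (2.3) is at least $v$. Both assertions of the theorem follow. □

PROOF OF THEOREM 2.3. By (2.2), (3.7) and Lemma 3.5, $n\operatorname{Var}T_n\to v$ is equivalent to $\beta(h_n)\to0$. For the Gaussian kernel $B$ is continuous, so $\beta(e^{-t})=u_B(t)$ is uniformly continuous. Since $h_{n+1}/h_n\to1$, the condition is equivalent to $\beta(h)\to0$ as $h\to0$.

The equation $B(\nu^{0,s})=0$ means that

$$\int e^{-\|y-z\|^2/s^2}\nu(dy)=\int e^{-\|y\|^2/s^2}\nu(dy)\qquad\text{for all }z\in\operatorname{supp}\nu.$$

By the uniqueness theorem for Laplace transforms, $\mathcal U=\{\nu:B(\nu^{0,s})=0\text{ for all }s>0\}$. By continuity, $\mathcal U$ is closed, and rational $s$ suffice.

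If $P_{t_j}\to Q$ with $t_j\to0$, then $\beta(st_j)\to\int B(\nu^{0,s})Q(d\nu)$ for each $s$. In view of tightness, $\beta(h)\to0$ therefore holds exactly when every such $Q$ is concentrated on $\mathcal U$. This is asymptotic uniformity. □

PROOF OF COROLLARY 2.1. a) By the differentiation theorem for Radon measures (Mattila (1995), Corollary 2.14), $\mu$-a.e. $x\in A_i$ is a $\mu$-density point of $A_i$ and a Lebesgue point at which the density on the submanifold is positive. At such a point, $h^{-k_i}\mu(x+h\,\cdot)$ converges vaguely to a positive multiple of $\lambda_V$, where $V$ is the tangent space.

So for every $R\ge1$ the probability measure $w\mu^{x,h}$, conditioned on $S_{0,R}$, converges weakly to the corresponding conditioned flat measure. Conditioning moves a probability measure, in Prokhorov distance, by at most the mass removed. For flat measures this mass is at most $C/R$. Together with (3.2) we get

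$$\limsup_{h\to0}E\operatorname{dist}(\mu^{X,h},\mathcal F)\le C/R\qquad\text{for all }R\ge1.$$

Thus all weak limits of $P_h$ as $h\to0$ are concentrated on $\mathcal F$. Lemma 3.7 gives $\beta(h)\to0$. Now apply Lemma 3.5, the first inequality in (3.7), and (2.2).

b) There are a set $A$ with $\mu(A)>0$ and constants $L,h_0>0$ such that, for $x\in A$ and $h\le h_0$, the measure $\nu=\mu^{x,h}$ satisfies

$$L^{-1}t^\alpha\le\frac{\nu(S_{0,t})}{\nu(S_{0,1})}\le Lt^\alpha,\qquad0<t\le1.$$

Flat measures do not charge spheres around $0$, so a flat limit of such measures would satisfy the same inequalities. But for a flat measure the ratio is $t^k$ with an integer $k$, which is impossible. Since $\mathcal F$ is compact, these blow-ups keep a positive distance from $\mathcal F$. Hence $\liminf a(\tau)>0$, and Theorem 2.2 applies.

c) For the Gaussian kernel and a product design, $D_h$ and $g_h$ factorize over the coordinates. Therefore

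$$1+\Delta(h)=\int g_h^2d\mu=(1+\Delta_1(h))^d,$$

where $\Delta_1$ belongs to $\mu_1$. By (2.2) it suffices to show $\eta:=\liminf_{h\to0}\Delta_1(h)>0$.

Suppose that $\eta=0$, and take $d=1$. By Lemma 3.5, (3.3), tightness and continuity of $B$, some weak limit $Q$ of $P_h$, $h\to0$, has $\int B\,dQ=0$. The assumption on $\mu_1$ provides a constant $L'$ such that, for $x\in\operatorname{supp}\mu_1$ and $h\le1$, the measure $\nu=\mu_1^{x,h}$ satisfies

$$\nu((z-t,z+t))\le L't^\alpha\qquad\text{for all }z\in\mathbb R,\ t>0.$$

This condition defines a closed subset of $\mathcal M$. Hence some $\nu\in\mathcal M$ satisfies it together with $B(\nu)=0$.

This $\nu$ has no atoms, so its support has an accumulation point. The entire function $D^\nu$ is constant on the support, and therefore on $\mathbb R$. It follows that

$$2RD^\nu(0)=\int_{-R}^RD^\nu(z)dz\le\sqrt\pi\,\nu(S_{0,2R})+2R\int_{|y|>2R}e^{-y^2/4}\nu(dy)=o(R)$$

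as $R\to\infty$, because $\alpha<1$. This contradicts $D^\nu(0)>0$. □
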